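# Zonal Harmonics via $L^4$-Norm Maximization: Sharp Constants and Benign Landscapes in Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a fourth power under a quadratic constraint is expected to select the most concentrated elements of a signal space. An early instance, quoted as a precedent for $\ell^4$ dictionary learning, is the local theorem of Stanton and Weinstein for spherical harmonics on $\mathbb S^2$. We solve the global problem on every sphere $\mathbb S^{d-1}$ with $d\ge5$. In every degree, the zonal harmonics are the only maximizers of the ratio of the $L^4$-norm to the $L^2$-norm. For every real $q\ge 3+4/(d-4)$, they are also the only *local* maximizers of the $L^q$-norm. These results give the exact constants in Sogge's inequalities for these exponents. They also give coherent, infinitely overcomplete dictionaries for which the population $\ell^4$ power iteration finds an atom from almost every start.

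**Keywords:** $\ell^4$-norm maximization, spherical harmonics, sharp inequalities, overcomplete dictionaries, nonconvex landscapes

## 1 Introduction and Overview

### 1.1 Motivation

Zhai et al. (2020) showed that maximizing the $\ell^4$-norm recovers an orthogonal dictionary. They conjectured that the population problem has no spurious local maximizers, and they suggested that the method should extend to overcomplete dictionaries. As the earliest use of their principle they cited Stanton and Weinstein (1981), on the $L^4$-norm of spherical harmonics.

That example is itself an overcomplete dictionary problem. Let $\mathcal H_n$ be the space of real spherical harmonics of degree $n$ on $\mathbb S^{d-1}$, and let $N_n$ be its dimension. The unit *zonal harmonic* $z_e$ with pole $e$ is defined by $\langle f,z_e\rangle=f(e)/\sqrt{N_n}$. Take the $z_e$ as atoms. Generate $y=\sum_{i=1}^m\xi_iz_{e_i}$, with independent uniform poles and independent Bernoulli–Gaussian coefficients of rate $\theta$. For a unit vector $f\in\mathcal H_n$,
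$$
\mathbb E\langle f,y\rangle^4=\frac{3m\theta}{N_n^2}\int f^4+\frac{3m(m-1)\theta^2}{N_n^2}.
$$
The population $\ell^4$ program for one atom is therefore the case $q=4$ of
$$
\max_f\ \int|f|^q\qquad\text{subject to}\quad f\in\mathcal H_n,\ \ \|f\|=1. \tag{1}
$$
Are its maximizers the atoms, and can a local method find them? Incoherence arguments do not apply, since the atoms form a continuum. The answer can also be negative. On $\mathbb S^2$ in degree $3$, an atom has value $1687/715\approx2.36$, while the normalized harmonic $\mathrm{Re}(x_1+ix_2)^3$ has value $350/143\approx2.45$.

### 1.2 Our Approach and Connection to Prior Works

#### 1.2.1 Spherical Harmonic Analysis

The theorem of Stanton and Weinstein, whose proof was simplified by Lu (1987), is local and concerns $\mathbb S^2$. Sogge (1986) found the order of growth of the maximum in (1) as $n\to\infty$. Duoandikoetxea (1987) gave dimension-free bounds, and Dai, Feng and Tikhonov (2016) treated other pairs of exponents. Han (2026) studies orthonormal bases with maximal growth. These estimates identify neither the best constant nor the maximizers at a fixed degree.

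#### 1.2.2 Landscapes of the $\ell^4$-Norm

The conjecture of Zhai et al. on the orthogonal group was proved by Boumal (2024) and independently by Jin (2026). Qu et al. (2019) analyze overcomplete tight frames under incoherence assumptions.

We sum the second variation over directions generated by rotations, in the tradition of Lawson and Simons (1973) and of Morse index proofs of symmetry (Pacella, 2002). Before summing, we pass to an isotropic position, a device due in other settings to Forster (2002) and Gurvits (2004). For $q=4$ this argument covers $d\ge8$.

#### 1.2.3 Sharp Fourier Extension

For $q=4$ and $d=5,6,7$ we follow the plan that Foschi (2015) and Carneiro and Oliveira e Silva (2015) used for the Fourier extension inequality. It consists of an exact identity, a Cauchy–Schwarz step and a sign computation. At finite degree the last two steps need replacements, which are Lemmas 7 and 8. The tridiagonal matrix used there is closely related to the dual addition formula of Koornwinder (2018).

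### 1.3 Main Results

#### 1.3.1 Correctness of the Global Optima

**Theorem 1 (informal version of Theorem 9).** *For every $d\ge5$ and every degree, the global maximizers of (1) with $q=4$ are exactly the signed atoms $\pm z_e$.*

#### 1.3.2 No Spurious Local Optima

**Theorem 2 (informal version of Theorem 6).** *For every $d\ge5$, every real $q\ge3+4/(d-4)$ and every degree, the local maximizers of (1) are exactly the signed atoms. All other critical points have a direction of positive curvature.*

#### 1.3.3 Observations and Implications

Neither statement is asymptotic. The threshold in Theorem 2 does not depend on the degree, and it tends to $3$ as $d\to\infty$. Its proof gives axial symmetry of local maximizers in *any* rotation-invariant space of spherical polynomials, with any invariant inner product. Rearrangement is not available there, because it leaves the space.

### 1.4 Notations

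Integrals on the sphere use the uniform probability measure. We write $L_{ij}=x_i\partial_j-x_j\partial_i$ for the rotation fields, and $|\cdot|$ for the Euclidean norm of all entries of a tensor. We put $\alpha=(d-2)/2$ and $\Lambda=n(n+2\alpha)$, so that $-\Delta=\Lambda$ on $\mathcal H_n$. The Gegenbauer polynomials are $C_i^\alpha$, with $P_i=C_i^\alpha/C_i^\alpha(1)$, and $(a)_j$ is the rising factorial.

A critical point is *second-order* if its constrained Hessian is negative semidefinite. Every local maximizer is second-order.

### 1.5 Organization of this Paper

Section 2 classifies second-order critical points. Section 3 completes the sharp $L^4$ inequality, and Section 4 treats the power iteration. All proofs are in the appendices.

## 2 Key Analysis and Main Result

In this section $H$ is a finite-dimensional $\mathsf{SO}(d)$-invariant space of real polynomials on $\mathbb S^{d-1}$, with any invariant inner product. We fix $q>3$ and a second-order critical point $f$ of $\int|f|^q$ on the unit sphere of $H$. Put
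$$
\lambda=\int|f|^q,\qquad R=\frac{q-1}{q-3}.
$$
For $d\ge5$,
$$
q\ge3+\frac4{d-4}\iff R\le\frac{d-2}2. \tag{2}
$$

### 2.1 Fourth Moments of the Angular Score

Let $\mathbb E$ denote expectation under the density $|f|^q/\lambda$. The *angular score* is the random skew matrix $s_{ij}=L_{ij}f/f$. Since $s=(x\wedge\nabla f)/f$, it has rank at most two. Put $\Sigma_{ijkl}=\mathbb E\,s_{ij}s_{kl}$.

A *curvature tensor* is an array satisfying
$$
K_{ijkl}=-K_{jikl}=K_{klij},\qquad K_{ijkl}+K_{iklj}+K_{iljk}=0.
$$
By the Plücker relations, $\Sigma$ is a curvature tensor. Using capital letters for pairs of indices, define
$$
K^{\odot2}_{ABCD}=K_{AB}K_{CD}+K_{AC}K_{BD}+K_{AD}K_{BC}.
$$

**Lemma 3 (Moment Identity).** *The score has finite fourth moments. There are finitely many linear functionals $\ell_r$ on $H$ such that the arrays $K^{r}_{ijkl}=\frac12\ell_r\big((L_{ij}L_{kl}+L_{kl}L_{ij})f\big)$ are curvature tensors and*
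$$
\mathbb E\,s^{\otimes4}+\sum_r(K^r)^{\odot2}=R\,\Sigma^{\odot2}. \tag{3}
$$

**Proof.** See A.1. ∎

### 2.2 Symmetry of Second-Order Critical Points

Identity (3), the rank of $s$ and the curvature symmetries are all preserved by $s\mapsto AsA^\top$, for any invertible $A$ acting on every index. So we may choose the coordinates in which to contract (3).

**Lemma 4 (A Large Symmetry Group).** *Under (2), $f$ is invariant under $\mathsf{SO}(V)$ for some subspace $V\subset\mathbb R^d$ with $\dim V>d/2$.*

**Proof.** See A.2. ∎

**Lemma 5 (Codimension One).** *Under (2), a subspace $V$ of largest dimension with this invariance has $\dim V\ge d-1$.*

**Proof.** See A.3. ∎

### 2.3 Main Landscape Result

**Theorem 6 (No Spurious Local Maximizers).** *Let $d\ge5$ and $q\ge3+4/(d-4)$. Every second-order critical point of $\int|f|^q$ on the unit sphere of $H$ is a function of $x\cdot e$ for some unit vector $e$. For $H=\mathcal H_n$, the second-order critical points, the local maximizers and the global maximizers all form the same set $\{\pm z_e\}$. Consequently,*
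$$
\max_{0\ne f\in\mathcal H_n}\frac{\|f\|_q}{\|f\|_2}=\sqrt{N_n}\,\|P_n(x\cdot e)\|_q .
$$

**Proof.** See A.4. ∎

## 3 The Sharp $L^4$ Inequality

### 3.1 Invariant Quartic Forms

Let $d\ge5$ and $n\ge1$. We use the following standard facts (Fulton and Harris, 1991; Goodman and Wallach, 2009). Write $V_{a,b}$ for the representation of $\mathsf{SO}(d)$ with highest weight $(a,b,0,\dots,0)$.

- We have $\mathcal H_n\otimes\mathcal H_n=\bigoplus V_{a,b}$, summed over $a\ge b\ge0$ with $a+b$ even and at most $2n$. Each summand occurs once. It is symmetric for even $b$ and skew for odd $b$. Also $V_{a,0}\cong\mathcal H_a$.
- Under $\mathsf{SO}(d-1)$, the space $\mathcal H_n$ contains the harmonics of each degree $0,\dots,n$ once. The only harmonics in $V_{k,k}$ have degree $k$.
- For even $d$, $V_{a,b}$ has a nonzero $\mathsf U(d/2)$-fixed vector only if $a=b$.

Identify $\mathcal H_n\otimes\mathcal H_n$ with $\mathrm{End}(\mathcal H_n)$. For $0\le k\le n$, let $Y$ run over an orthonormal basis of $V_{k,k}\subset\mathrm{End}(\mathcal H_n)$. Define an operator on $\mathcal H_n\otimes\mathcal H_n$ and a quartic form by
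$$
\mathcal R_k=\sum_Y Y\otimes Y,\qquad b_k(f)=\langle f\otimes f,\mathcal R_k(f\otimes f)\rangle=\sum_Y\langle f,Yf\rangle^2 .
$$
Then $b_0$ is constant on the unit sphere, $b_k\ge0$, and $b_k=0$ for odd $k$.

**Lemma 7 (Positive Extension).** *Let $g_0=0$ and $g_1,\dots,g_n>0$. There are numbers $\gamma_k$ such that $\mathcal G=\sum_k\gamma_k\mathcal R_k$ acts as $g_j$ on $V_{2j,0}$, and as a positive scalar on every $V_{a,b}$ with $b>0$.*

**Proof.** See B.1. ∎

We apply this with $g_j=j(j+\alpha)\kappa_j$, where
$$
\kappa_j=\frac{(\alpha)_j\,(\tfrac12)_j}{j!\,(\alpha+\tfrac12)_j}\cdot\frac{(\alpha)_{n-j}\,(2\alpha)_{n+j}}{(n-j)!\,(\alpha+1)_{n+j}} .
$$

**Lemma 8 (Signs of the Coefficients).** *We have $z_e\otimes z_e\in\bigoplus_jV_{2j,0}$, and $b_k(z_e)=0$ for $k\ge1$. If $d\in\{5,6,7\}$ and $g_j=j(j+\alpha)\kappa_j$, then $\gamma_k<0$ for every even $k$ with $2\le k\le n$.*

**Proof.** See B.2. ∎

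### 3.2 Main Global Result

**Theorem 9 (Correctness of the Global Optima).** *Let $d\ge5$ and $n\ge1$. Every real or complex spherical harmonic $f$ of degree $n$ on $\mathbb S^{d-1}$ satisfies*
$$
\int|f|^4\le\Big(\sum_{j=0}^nN_{2j}\,\frac{\kappa_j^2}{\kappa_0^2}\Big)\Big(\int|f|^2\Big)^2 .
$$
*Equality holds if and only if $f$ is a scalar multiple of some $z_e$.*

**Proof.** See B.3. ∎

## 4 Algorithm: The $\ell^4$ Power Iteration

Let $\Pi$ be the orthogonal projection onto $\mathcal H_n$. Consider the matching, stretching and projection step of Zhai et al. for a single atom, in the population limit and with its linear bias removed. It is
$$
f_{t+1}=\Pi(f_t^3)\big/\|\Pi(f_t^3)\|. \tag{4}
$$

**Corollary 10 (Global Convergence).** *Let $d\ge8$ and $n\ge1$. For almost every unit $f_0\in\mathcal H_n$, the iteration (4) converges to $\pm z_e$ for some $e$.*

**Proof.** See Appendix C. ∎

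## 5 Conclusions and Discussions

On spheres of dimension at least four, the fourth power selects exactly the point-concentrated harmonics, at every degree. From $\mathbb S^7$ on, it does so through a benign landscape.

Several questions remain. For $q=4$ and $d=5,6,7$, we have classified global maximizers only. It is natural to ask whether Theorem 6 holds for $\mathcal H_n$ whenever $q$ exceeds Sogge's critical exponent $2d/(d-2)$; our argument needs $q>3$. Corollary 10 gives neither a rate nor a finite-sample guarantee.

## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 3

Criticality means that $\int|f|^{q-2}fg=\lambda\langle f,g\rangle$ for all $g\in H$. Define
$$
Q(g,h)=\lambda\langle g,h\rangle-(q-1)\int|f|^{q-2}gh .
$$
The second-order condition says that $Q\ge0$ on $f^\perp$. Also $Q(f,g)=-(q-2)\lambda\langle f,g\rangle$. Hence the form
$$
\tilde Q(g,h)=Q(g,h)+(q-2)\lambda\langle f,g\rangle\langle f,h\rangle
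$$
is positive semidefinite on $H$.

Let $X=\sum_{i<j}X_{ij}L_{ij}$ and $s_X=Xf/f$. Every rotation $e^{tX}f$ is critical, with the same $\lambda$. The map $u\mapsto|u|^{q-2}u$ is $C^2$, so we may differentiate the criticality equation once and twice in $t$:
$$
Q(Xf,g)=0,\qquad Q(X^2f,g)=(q-1)(q-2)\int|f|^{q-4}f\,(Xf)^2g .
$$
Taking $g=Xf$ in the first equation gives
$$
\langle X^2f,f\rangle=-\|Xf\|^2=-(q-1)\,\mathbb Es_X^2 .
$$
Put $c=(q-1)(q-2)(q-3)\lambda>0$. Taking $g=X^2f$ in the second equation and integrating by parts gives
$$
3Q(X^2f,X^2f)=(q-1)(q-2)\int|f|^{q-4}f\;X\big((Xf)^3\big)=-c\,\mathbb Es_X^4 .
$$

When $3<q<4$, the last step needs justification. Replace $|u|^{q-4}u$ by $\psi_\varepsilon(u)=u(u^2+\varepsilon)^{(q-4)/2}$, which satisfies $0\le\psi_\varepsilon'(u)\le|u|^{q-4}$. The zero set of $f$ is null. Fatou's lemma shows that $\mathbb Es_X^4<\infty$, and dominated convergence then gives the identity.

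Combining these formulas,
$$
\mathbb Es_X^4+\frac3c\,\tilde Q(X^2f,X^2f)=3R\,(\mathbb Es_X^2)^2 .
$$
Write $\tilde Q=c\sum_r\ell_r^2$. This is (3) evaluated at $(X,X,X,X)$. Both sides of (3) are symmetric in the four pairs, so (3) follows by polarization.

The first two curvature symmetries of $K^r$ are clear. They make the cyclic sum totally antisymmetric, so it suffices to check that sum for distinct indices. In that case $L_{ij}L_{kl}+L_{ik}L_{lj}+L_{il}L_{jk}=0$ by direct expansion, and the factors in each product commute. ∎

### A.2 Proof of Lemma 4

Let $F(A)=\mathbb E|AsA^\top|^2$ for $A\in\mathsf{SL}(d)$. We first show that $\inf F=0$.

**Contractions.** For a curvature tensor $K$, put $\mathrm{Ric}_{ik}=\sum_jK_{ijkj}$ and $S=\operatorname{tr}\mathrm{Ric}$. We contract $K^{\odot2}$ in two ways.

- The pattern $(ij,ij,kl,kl)$ gives $S^2+2|K|^2$.
- The pattern $(ij,jk,kl,li)$ gives $2|\mathrm{Ric}|^2-\sum K_{ijkl}K_{iljk}=2|\mathrm{Ric}|^2+\frac12|K|^2$.

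The last equality holds because the three terms of the cyclic sum have equal norms and add up to zero. On $s^{\otimes4}$, the two patterns give $|s|^4$ and $\operatorname{tr}s^4=\frac12|s|^4$, since $s$ is skew of rank at most two.

Take $2+2t$ times the second contraction of (3), and subtract $t$ times the first. This gives
$$
\mathbb E|s|^4+\sum_rT_t(K^r)=R\,T_t(\Sigma),\qquad T_t(K)=(4+4t)|\mathrm{Ric}|^2+(1-t)|K|^2-tS^2 .
$$
Since $S(\Sigma)=\mathbb E|s|^2$, Jensen's inequality yields
$$
S(\Sigma)^2\le R\,T_t(\Sigma)\qquad\text{whenever } T_t\ge0\text{ on curvature tensors}. \tag{5}
$$
The same holds after any transformation $s\mapsto AsA^\top$.

**Isotropic position.** Suppose that $\inf F>0$. Let $B$ be symmetric and traceless with $|B|=1$, and let $\Sigma$ now refer to $AsA^\top$. For $|\tau|\le1$,
$$
F(e^{\tau B}A)/F(A)=1+4\tau\langle B,\mathrm{Ric}(\Sigma)\rangle/S(\Sigma)+O(\tau^2),
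$$
with an absolute implied constant. Along a minimizing sequence, the traceless part of $\mathrm{Ric}(\Sigma)/S(\Sigma)$ must therefore tend to zero. Thus $|\mathrm{Ric}(\Sigma)|^2/S(\Sigma)^2\to1/d$.

If $5\le d\le8$, take $t=1$. Then $T_1=8|\mathrm{Ric}|^2-S^2\ge0$. By (5) and (2),
$$
1\le\frac{d-2}2\Big(\frac8d-1\Big)=1-\frac{(d-4)^2}{2d},
$$
which is false.

If $d\ge9$, take $t=4/(d-4)<1$. Then
$$
T_t=t\big(d\,|\mathrm{Ric}|^2-S^2\big)+(1-t)|K|^2\ge0 .
$$
Let $s'$ be an independent copy of $s$. The rank bound gives $(\operatorname{tr}s^\top s')^2\le2|s^\top s'|^2$. Taking expectations gives $|\Sigma|^2\le2|\mathrm{Ric}(\Sigma)|^2$. Now (5) and (2) give $1\le2R/d\le(d-2)/d$, which is also false. Hence $\inf F=0$.

**Symmetry.** Take a sequence with $F(A)\to0$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A$, and let $e_i$ be its right singular vectors. Then
$$
F(A)=\sum_{i,j}\sigma_i^2\sigma_j^2\,\mathbb E(e_i^\top se_j)^2 .
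$$
Since $\prod_i\sigma_i\sigma_{d+1-i}=1$, some $i\le(d+1)/2$ has $\sigma_i\sigma_{d+1-i}\ge1$. Hence $\sigma_1\sigma_j\ge1$ for all $j\le m:=\lceil(d+1)/2\rceil$.

Pass to a subsequence along which the frames converge. In the limiting frame, $L_{1j}f=0$ for $j\le m$. These fields generate $\mathfrak{so}(m)$, which proves the lemma. ∎

### A.3 Proof of Lemma 5

Let $m=\dim V$, $U=V^\perp$ and $k=d-m$. Lemma 4 gives $k<m$. Suppose that $k\ge2$. We use indices $a,b$ for $U$ and $i,j$ for $V$.

Since $f$ depends only on $x_U$ and $|x_V|$, we can write $s_{ai}=w_a\omega_i$. Here $\omega=x_V/|x_V|$ is uniformly distributed and independent of the random vector $w\in U$.

The matrix $\mathbb E\,ww^\top$ is invertible. Otherwise some nonzero $u\in U$ has $u\cdot w=0$ almost surely. Then $f$ is invariant under $\mathsf{SO}(V\oplus\mathbb Ru)$, contrary to maximality. After a linear change of the $U$ indices, we may thus assume that $\Sigma_{aibj}=\delta_{ab}\delta_{ij}/m$.

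Because $L_{ij}f=0$ and $L_{ij}$ commutes with $L_{ab}$, we have $K^r_{abij}=0$. The cyclic identity then gives $K^r_{aibj}=K^r_{ajbi}$. So each block $K=(K^r_{aibj})$ is symmetric in $a,b$ and, separately, in $i,j$. For such a block, define
$$
(K_U)_{ab}=\sum_iK_{aibi},\qquad(K_V)_{ij}=\sum_aK_{aiaj},\qquad S=\operatorname{tr}K_U .
$$

On $K^{\odot2}$, the pattern $(ai,ai,bj,bj)$ gives $S^2+2|K|^2$. The pattern $(ai,bi,bj,aj)$ gives $|K_U|^2+|K_V|^2+|K|^2$. On $s^{\otimes4}$, both give $|w|^4$. Therefore (3) implies
$$
\mathbb E|w|^4+\sum_rT'_t(K^r)=R\,T'_t(\Sigma),
$$
where $T'_t(K)=(1+t)(|K_U|^2+|K_V|^2)+(1-t)|K|^2-tS^2$. For $0\le t\le1$, the Cauchy–Schwarz inequality gives
$$
T'_t(K)\ge\vartheta_tS^2,\qquad\vartheta_t=(1+t)\Big(\frac1k+\frac1m\Big)+\frac{1-t}{km}-t,
$$
with equality for $K=\Sigma$. Whenever $\vartheta_t\ge0$, it follows that
$$
\mathbb E|w|^4\le R\,\vartheta_t\,(\mathbb E|w|^2)^2 .
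$$

We have $\vartheta_0>0$. If $\vartheta_1\le0$, choose $t$ with $\vartheta_t=0$. Then $w=0$, a contradiction.

Otherwise take $t=1$. Since $km\ge2(d-2)$, we have $\vartheta_1=2d/(km)-1\le2/(d-2)$. By (2), $\mathbb E|w|^4\le(\mathbb E|w|^2)^2$, so $|w|^2=k$ almost surely. This says that $\sum_{a,i}(X_{ai}f)^2=kf^2$ on the sphere, for certain rotation fields $X_{ai}$. At a maximum point of $|f|$, the left side vanishes and the right side does not. This contradiction shows that $k\le1$. ∎

### A.4 Proof of Theorem 6

Lemma 5 gives the first assertion. The only unit vectors of $\mathcal H_n$ that depend on $x\cdot e$ alone are $\pm z_e$. A global maximizer exists and is second-order, so it is a signed atom. All signed atoms have the same value, so all of them are global maximizers. Finally, $z_e=\sqrt{N_n}P_n(x\cdot e)$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 7

**Positive weights.** Put $\beta=\alpha-1>0$, $A_i=C_i^\beta$ and $\epsilon_i=i(i+2\beta)$. For each summand $V_{a,b}$, define the polynomial
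$$
W_{a,b}=A_{a+1}'A_b-A_b'A_{a+1}.
$$
The operator $\mathcal Du=(1-x^2)u'-(2\beta+1)xu$ is injective on polynomials. Gegenbauer's equation gives
$$
\mathcal DA_i'=-\epsilon_iA_i,\qquad\mathcal DW_{a,b}=-(\epsilon_{a+1}-\epsilon_b)A_{a+1}A_b .
$$
Dougall's linearization formula (Andrews, Askey and Roy, 1999, §6.8) gives $A_{a+1}A_b=\sum_ic_iA_i$, with $c_i>0$ for $i=a-b+1,a-b+3,\dots,a+b+1$. Hence
$$
W_{a,b}=\sum_ic_i\,\frac{\epsilon_{a+1}-\epsilon_b}{\epsilon_i}\,A_i' .
$$
Since $A_i'=2\beta C^\alpha_{i-1}$, we obtain
$$
W_{a,b}/W_{a,b}(1)=\sum_{j=0}^nw_j^{a,b}P_{2j},\qquad w_j^{a,b}\ge0 .
$$
The weight at $j=(a+b)/2$ is positive. When $b=0$, it equals $1$ and the other weights vanish. All weights are rational in $d$ and regular for $d\ge5$.

Let $\Pi_{a,b}$ be the projection onto $V_{a,b}$, and put $\mathcal W_j=\sum_{a,b}w_j^{a,b}\Pi_{a,b}$. It suffices to prove
$$
\mathcal W_j\in\operatorname{span}\{\mathcal R_0,\dots,\mathcal R_n\}, \tag{6}
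$$
because $\mathcal G=\sum_jg_j\mathcal W_j$ then has the required properties.

**Even $d$.** Let $J$ be an orthogonal complex structure on $\mathbb R^d$, and let $x=\cos\theta$. The trace of $e^{\theta J}$ on symmetric $i$-tensors is $h_i=C_i^{\alpha+1}(x)$. Put $\eta_i=h_i-h_{i-2}$, with negative indices giving zero. Weyl's determinantal formula (Fulton and Harris, 1991, §24.2) gives the trace on $V_{a,b}$ as
$$
\chi_{a,b}=\eta_a(\eta_b+\eta_{b-2})-\eta_{b-1}(\eta_{a+1}+\eta_{a-1}).
$$
The Gegenbauer generating function gives, for $i\ge-1$,
$$
\eta_i=\frac{i+\alpha}{2\alpha\beta}A_{i+1}',\qquad\eta_{i+1}+\eta_{i-1}-2x\eta_i=\frac{i+\alpha}{\beta}A_{i+1}.
$$
Thus $\chi_{a,b}=\frac{(a+\alpha)(b+\beta)}{2\alpha\beta^2}W_{a,b}$.

Let $Y_\theta$ be the action of $e^{\theta J}$ on $\mathcal H_n$. Average $Y_\theta\otimes Y_\theta$ over conjugation by $\mathsf{SO}(d)$. By Schur's lemma, the average acts on each summand as its normalized character. So it equals $\sum_jP_{2j}(x)\mathcal W_j$.

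On the other hand, $Y_\theta$ commutes with $\mathsf U(d/2)$, so $Y_\theta\in\bigoplus_kV_{k,k}$. By Schur orthogonality, the average is a combination of the $\mathcal R_k$. The polynomials $P_{2j}$ are linearly independent, so (6) follows.

**All $d\ge5$.** Fix $n$. We show that (6) is a rational identity in $d$.

The complexification of $\mathcal H_n$ is spanned by the tensors $\xi^{\otimes n}$ with $\xi\cdot\xi=0$. Up to scale, its bilinear form is $(\xi\cdot\xi')^n$. An $\mathsf O(d)$-invariant operator $\mathcal A$ is determined by its symbol
$$
\big\langle\xi_3^{\otimes n}\otimes\xi_4^{\otimes n},\ \mathcal A(\xi_1^{\otimes n}\otimes\xi_2^{\otimes n})\big\rangle .
$$
By the first fundamental theorem of invariant theory, the symbol is a form of degree $n$ in
$$
(\xi_1\cdot\xi_2)(\xi_3\cdot\xi_4),\qquad(\xi_1\cdot\xi_3)(\xi_2\cdot\xi_4),\qquad(\xi_1\cdot\xi_4)(\xi_2\cdot\xi_3).
$$
There are $\binom{n+2}2$ monomials and equally many summands $V_{a,b}$. So the monomials form a basis of the symbols for every $d\ge5$.

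In this basis, the quadratic and quartic Casimir operators act by matrices that are polynomial in $d$. Their eigenvalues on $V_{a,b}$ are polynomial in $d$. They separate the summands, since they determine the set $\{(a+\alpha)^2,(b+\alpha-1)^2\}$. By Lagrange interpolation, the symbol of $\Pi_{a,b}$ is rational in $d$ and regular at every integer $d\ge5$.

The symbol of $\mathcal R_k$ is that of $\Pi_{k,k}$ with the $\xi_i$ permuted. In particular, the $\mathcal R_k$ are linearly independent for every $d\ge5$. Hence (6) is equivalent to the vanishing of finitely many minors, each rational in $d$ and regular at these integers. They vanish for all even $d\ge6$, so they vanish identically. ∎

### B.2 Proof of Lemma 8

**Reduction to a tridiagonal matrix.** Fix $e$ and write $z=z_e$. Let $E_k$ be the projection of $\mathcal H_n$ onto its component of degree $k$ under the stabilizer of $e$. The tensors $v_k=E_k/|E_k|$, for $0\le k\le n$, form an orthonormal basis of the subspace $\mathcal F\subset\mathcal H_n\otimes\mathcal H_n$ fixed by this stabilizer. Here $v_0=z\otimes z$.

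Each $V_{2j,0}$ contains one fixed line. Counting dimensions gives $\mathcal F\subset\bigoplus_jV_{2j,0}$.

The map $Y\mapsto Yz$ on $V_{k,k}$ is equivariant for the stabilizer. It is nonzero, because the rotations of $z$ span $\mathcal H_n$. By the branching rule, its range is that of $E_k$. Hence
$$
\mathcal R_kv_0=\sum_YYz\otimes Yz=r_kv_k,\qquad r_k>0 .
$$
This proves that $b_k(z)=0$ for $k\ge1$, and that $\gamma_kr_k=\langle v_k,\mathcal Gv_0\rangle$.

Let $T=\frac12\sum_{i<j}L_{ij}\otimes L_{ij}$, acting on $\mathcal F$, and let $M=\Lambda/2+\alpha^2/4$. The quadratic Casimir operator is $2\Lambda-4T$. So $M-T$ acts on $\mathcal F\cap V_{2j,0}$ as $(j+\alpha/2)^2$.

The entry $\langle v_l,Tv_k\rangle$ is a positive multiple of $\sum_{i<j}|E_lL_{ij}E_k|^2$. Thus $T$ has nonnegative entries. It is tridiagonal, because a rotation field changes the degree $k$ by at most one. Its entries next to the diagonal are positive, because $\mathcal H_n$ is irreducible. By the Perron–Frobenius theorem, its spectral radius is its top eigenvalue $\Lambda/2$.

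Fix an even $k\ge2$. Define
$$
u(c)=\langle v_k,(c-M+T)^{-1}v_0\rangle,\qquad U(x)=\sum_{i\ge k}\langle v_k,T^iv_0\rangle\,x^{-i-1}\quad(x>\Lambda/2).
$$
Then $U>0$, the function $x^3U(x)$ is nonincreasing, and
$$
u(M-x)=-U(x),\qquad0\le u(M+x)\le U(x). \tag{7}
$$
All of this follows from the Neumann series, except the sign of $u(M+x)$. For that sign, conjugate $x+T$ by $\mathrm{diag}((-1)^i)$. The result is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Since $k$ is even, the conjugation does not change the $(k,0)$ entry.

**A contour integral.** For $\zeta\notin(-\infty,0]$, put $y=\sqrt\zeta$ and $j=y-\alpha/2$. Define $\varphi=\varphi_1\varphi_2$ by
$$
\varphi_1=\frac{\Gamma(j+\alpha+1)\Gamma(j+\frac12)}{\Gamma(j)\Gamma(j+\alpha+\frac12)},\qquad\varphi_2=\frac{\Gamma(n-j+\alpha)\Gamma(n+j+2\alpha)}{\Gamma(n-j+1)\Gamma(n+j+\alpha+1)} .
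$$
At $j=0,\dots,n$, the value of $\varphi$ is a fixed positive multiple of $g_j$. So $\gamma_k$ has the sign of
$$
I=\langle v_k,\varphi(M-T)v_0\rangle .
$$
For $\alpha\in\{\frac32,2,\frac52\}$, the singularities of $\varphi$ are the following.

*(a)* There is a pole at $j=-\frac12$, that is, at $c_*=(\alpha-1)^2/4$. Its principal part is $\rho_*/(c_*-\zeta)$. We have $\rho_*>0$, because $\Gamma(-\frac12)<0$.

*(b)* On the upper side of the cut, $y=i\tau$ with $\tau>0$. The reflection formula gives
$$
\operatorname{Im}\varphi=\frac{\sinh2\pi\tau}{\cosh2\pi\tau+\cos\pi\alpha}\left|\frac{\Gamma(1+\frac\alpha2+i\tau)}{\Gamma(\frac12+\frac\alpha2+i\tau)}\right|^2\left|\frac{\Gamma(n+\frac{3\alpha}2+i\tau)}{\Gamma(n+1+\frac\alpha2+i\tau)}\right|^2>0 .
$$

*(c)* At $y_r=n+3\alpha/2+r$, for $r=0,1,\dots$, the principal part is $\rho_r/(y_r^2-\zeta)$, where
$$
\rho_r=\frac{2y_r\sin\pi\alpha}{\pi}\,\varphi_1(y_r^2)\,\frac{\Gamma(r+\alpha)}{r!}\,\frac{\Gamma(n+\frac{3\alpha}2+y_r)}{\Gamma(n+1+\frac\alpha2+y_r)} .
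$$

Apply Cauchy's formula on the slit disk of radius $B=(y_m+\frac12)^2$, and let $m\to\infty$. On the outer circle, Stirling's formula and reflection give $\varphi=O(B^{\alpha-1/2})$. Also $u=O(B^{-3})$. So the circle contributes $o(1)$ if $\alpha<\frac52$.

If $\alpha=\frac52$, then $\varphi/\zeta^2$ converges boundedly to $i$ on the upper half circle and to $-i$ on the lower half. Also $\zeta^3u(\zeta)$ tends to a constant. The two halves cancel, and the contribution is again $o(1)$. By (7),
$$
I=-\rho_*U(M-c_*)-\frac1\pi\int_{-B}^0\operatorname{Im}\varphi(c+i0)\,U(M-c)\,dc+\sum_{r=0}^m\rho_r\,u(y_r^2)+o(1). \tag{8}
$$
Here $y_r^2-M>\Lambda/2$, so (7) also applies to the terms of the sum.

**Dimensions five and six.** In these cases $\sin\pi\alpha\le0$, so $\rho_r\le0$. Then (8) gives $I\le-\rho_*U(M-c_*)<0$.

**Dimension seven.** Now $\alpha=\frac52$. We show that the integral in (8) dominates the sum. Since $n\ge k\ge2$, we have $\nu:=n+\frac52\ge\frac92$. Note that $y_r=\nu+\frac54+r$ and $2M=\nu^2-\frac{25}8$.

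Watson's inequality (1959) states that $\Gamma(x+\frac12)/\Gamma(x)\ge\sqrt{x-1/4}$ for $x\ge\frac12$. It implies $\Gamma(x+\frac32)/\Gamma(x)\le(x+\frac14)^{3/2}$. It also gives
$$
\varphi_1(y_r^2)\le\frac{y_r^2-25/16}{\sqrt{y_r^2-1}}\le y_r .
$$
Therefore
$$
\rho_r\le\tfrac2\pi\,y_r^2\,(y_r^2-\nu^2)^{3/2}. \tag{9}
$$

Next, $\log|\Gamma(x+i\tau)|$ is convex in $x\ge\frac12$. Indeed, its second derivative is bounded and harmonic in that half-plane, and equals $\pi^2/(2\cosh^2\pi\tau)$ on the boundary. Convexity gives, for $x\ge1$,
$$
\big|\Gamma(x+\tfrac12+i\tau)/\Gamma(x+i\tau)\big|^2\ge|x-\tfrac12+i\tau| .
$$
Also $\tanh2\pi\tau\ge\tau/\sqrt{1+\tau^2}$. Inserting these bounds in (b) yields
$$
\operatorname{Im}\varphi(-\tau^2+i0)\ge\tau\big(\tau^2+(\nu-\tfrac14)^2\big)^{3/2}.
$$

In the integral of (8), substitute $c=2M-t^2$. Then $M-c=t^2-M$ and $\tau^2+(\nu-\frac14)^2\ge t^2-\nu/2$. Fix $r\le m$, and write $Y=y_r$ and $p=Y^2-\nu^2$. Since $x^3U(x)$ is nonincreasing, the interval $t\in[Y-1,Y]$ contributes, in absolute value, at least
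$$
\frac2\pi(Y^2-M)^3\,U(Y^2-M)\int_{Y-1}^Yh_1(t)h_2(t)\,dt,
$$
where
$$
h_1(t)=\frac{t\,(t^2-\nu/2)^{3/2}}{(t^2-M)^2},\qquad h_2(t)=\frac{\sqrt{t^2-2M}}{t^2-M}.
$$
These intervals have disjoint interiors and lie in the range of integration. By (7) and (9), it suffices to prove
$$
h_1(t)h_2(t)\ge\frac{Y^2p^{3/2}}{(Y^2-M)^3}\qquad(Y-1\le t\le Y). \tag{10}
$$
The function $h_1$ decreases for $t^2>M$, and $h_2$ decreases for $t^2\ge3M$. Bernoulli's inequality gives
$$
(Y^2-\nu/2)^3\ge Y^6\Big(1-\frac{3\nu}{2Y^2}\Big)\ge\max\{Y^4p,\ 0.79\,Y^6\}.
$$

*Case $t^2\ge3M$.* Here $h_1(t)h_2(t)\ge h_1(Y)h_2(Y)\ge Y^3p/(Y^2-M)^3$. This implies (10), since $Y^2\ge p$.

*Case $t^2<3M$.* Use $h_1(t)\ge h_1(Y)$ and $t^2-M\le Y^2-M$. It then suffices to show that
$$
\frac{(Y-1)^2-2M}{p}\ge\frac1{0.79}\Big(\frac p{Y^2}\Big)^2 .
$$

- If $r=0$, the left side equals $(\frac\nu2+\frac{51}{16})/(\frac{5\nu}2+\frac{25}{16})>\frac15$. Also $p/Y^2\le1-(\frac{18}{23})^2<0.39$, so the right side is below $0.193$.
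- If $r\ge1$, the left side is at least $\frac{Y-\nu-1}{Y-\nu}\cdot\frac{Y+\nu-1}{Y+\nu}\ge\frac59\cdot\frac9{10}=\frac12$. Also $Y\le t+1<\sqrt{3/2}\,\nu+1<1.46\,\nu$. So $p/Y^2<0.54$, and the right side is below $0.37$.

This proves (10). Now (8) again gives $I\le-\rho_*U(M-c_*)<0$. ∎

### B.3 Proof of Theorem 9

**The constant.** Let $\mu$ be the multiplication map $f\otimes g\mapsto fg$ from $\mathcal H_n\otimes\mathcal H_n$ to $L^2$. The operator $\mu\mu^*$ has kernel $N_n^2P_n(x\cdot x')^2$. By the Funk–Hecke and Dougall formulas, its eigenvalue on $\mathcal H_{2j}$ is
$$
N_n^2\int P_n(x\cdot e)^2P_{2j}(x\cdot e)=N_n\kappa_j/\kappa_0,\qquad0\le j\le n,
$$
and its other eigenvalues vanish. Hence $z_e^2=\sum_j(\kappa_j/\kappa_0)N_{2j}P_{2j}(x\cdot e)$. By Parseval's identity, the stated constant is $\int z_e^4$.

**Real harmonics.** For $d\ge8$, apply Theorem 6. Now let $d\in\{5,6,7\}$ and $\|f\|_2=1$. Integration by parts gives $3\int f^2|\nabla f|^2=\Lambda\int f^4$. Thus
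$$
\frac{4\Lambda}3\int f^4=\int|\nabla(f^2)|^2=\frac{4N_n}{\kappa_0}\sum_jg_j\,\|\Pi_{2j,0}(f\otimes f)\|^2 .
$$
By Lemmas 7 and 8,
$$
\sum_jg_j\|\Pi_{2j,0}(f\otimes f)\|^2\le\langle f\otimes f,\mathcal G(f\otimes f)\rangle=\sum_k\gamma_kb_k(f)\le\gamma_0b_0(f).
$$
The right side does not depend on $f$. Both inequalities are equalities for $z_e$, by Lemma 8. This proves the bound.

**Equality.** Equality forces $f\otimes f\in\bigoplus_jV_{2j,0}$. For distinct indices, the element $L_{ij}L_{kl}+L_{ik}L_{lj}+L_{il}L_{jk}$ annihilates all functions on the sphere. It therefore annihilates every $V_{2j,0}$. Applying it to $f\otimes f$ gives
$$
\Omega(x)\wedge\Omega(x')=0\quad\text{for all }x,x',\qquad\Omega=x\wedge\nabla f .
$$
So the 2-planes of the nonzero $\Omega(x)$ meet pairwise in at least a line. Such planes either all contain a common line $\mathbb Re$, or all lie in a common 3-space.

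In the first case, $f$ is invariant under $\mathsf{SO}(e^\perp)$, so $f=\pm z_e$. In the second case, choose the first coordinate orthogonal to that 3-space. Then $L_{1j}f=0$ for every $j$. These fields generate $\mathfrak{so}(d)$, so $f$ is constant, which is impossible.

**Complex harmonics.** Write $f=g+ih$ with $g,h$ real. Then
$$
\|f\|_4^2=\|g^2+h^2\|_2\le\|g\|_4^2+\|h\|_4^2,
$$
which gives the bound. Equality requires $g^2$ and $h^2$ to be proportional. By analyticity, $g$ and $h$ are then proportional, and the real case applies. ∎

## Appendix C. Proofs of Section 4

**Proof of Corollary 10.** Let $G$ be the map (4), and let $\Psi(f)=\int f^4/(4\|f\|^4)$. Take a unit vector $f$. Convexity of $\int f^4$ gives
$$
\Psi(Gf)-\Psi(f)\ge\tfrac12\|\Pi f^3\|\,\|Gf-f\|^2\ge\tfrac12\|\nabla\Psi(f)\|\,\|Gf-f\| .
$$
Here $\Pi f^3\ne0$, so equal values of $\Psi$ force $Gf=f$. For an analytic function, these two ascent conditions imply convergence of any sequence that stays in a compact set (Absil, Mahony and Andrews, 2005). So every orbit converges to a fixed point of $G$, which is a critical point of (1).

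The operator $g\mapsto3\Pi(f^2g)$ is positive definite, because $f\ne0$ almost everywhere. By homogeneity, $G$ has a nonsingular differential everywhere on the unit sphere. At a fixed point, this differential is $g\mapsto3\Pi(f^2g)/\int f^4$ on $f^\perp$. By Theorem 6, it has an eigenvalue greater than one unless $f$ is a signed atom.

For a $C^1$ map with everywhere nonsingular differential, the points whose orbits converge to such unstable fixed points form a null set (Lee et al., 2019). ∎

## References

- P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
- G. Andrews, R. Askey and R. Roy. *Special Functions*. Cambridge University Press, 1999.
- N. Boumal. Maximizing the 4-norm over orthogonal matrices has a benign landscape. *Race to the Bottom* (blog), 2024.
- E. Carneiro and D. Oliveira e Silva. Some sharp restriction inequalities on the sphere. *Int. Math. Res. Not.*, 2015. arXiv:1404.1106.
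- F. Dai, H. Feng and S. Tikhonov. Reverse Hölder's inequality for spherical harmonics. *Proc. Amer. Math. Soc.* 144, 2016.
- J. Duoandikoetxea. Reverse Hölder inequalities for spherical harmonics. *Proc. Amer. Math. Soc.* 101, 1987.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.
- D. Foschi. Global maximizers for the sphere adjoint Fourier restriction inequality. *J. Funct. Anal.* 268, 2015.
- W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.
- R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.
- L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. Syst. Sci.* 69, 2004.
- X. Han. Orthonormal bases of spherical harmonics with maximal $L^p$ norm growth. arXiv:2609.14023, 2026.
- D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.
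- T. Koornwinder. Dual addition formulas associated with dual product formulas. In *Frontiers in Orthogonal Polynomials and q-Series*, 2018.
- H. B. Lawson and J. Simons. On stable currents and their application to global problems in real and complex geometry. *Ann. of Math.* 98, 1973.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.
- J.-H. Lu. A note on a theorem of Stanton–Weinstein on the $L^4$-norm of spherical harmonics. *Math. Proc. Cambridge Philos. Soc.* 102, 1987.
- F. Pacella. Symmetry results for solutions of semilinear elliptic equations with convex nonlinearities. *J. Funct. Anal.* 192, 2002.
- Q. Qu, Y. Zhai, X. Li, Y. Zhang and Z. Zhu. Analysis of the optimization landscapes for overcomplete representation learning. arXiv:1912.02427, 2019.
- C. Sogge. Oscillatory integrals and spherical harmonics. *Duke Math. J.* 53, 1986.
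- R. Stanton and A. Weinstein. On the $L^4$ norm of spherical harmonics. *Math. Proc. Cambridge Philos. Soc.* 89, 1981.
- G. N. Watson. A note on Gamma functions. *Edinburgh Math. Notes* 42, 1959.
- Y. Zhai, Z. Yang, Z. Liao, J. Wright and Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *J. Mach. Learn. Res.* 21, 2020.
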